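# A Sharp Smoothing Threshold for Efficient Weighting by a Dimension-Reduced Propensity Score

Claude

*Autonomous unpublished manuscript*

**Summary.** Weighting by a propensity score that depends on $d$ linear combinations of the covariates avoids both high-dimensional smoothing and outcome modeling. The resulting estimator of the average treatment effect generally misses the semiparametric efficiency bound, and this loss has been regarded as the cost of dimension reduction. We determine how much of it can be removed. We consider scores that are fitted without the outcomes, use a root-$n$ consistent index, and have a piecewise polynomial link of mesh $h$. Dimensions are fixed and variables are bounded. We assume overlap, nonsingular index information, a smooth true link, and a smooth covariate density with convex index support. Such a fit can be efficient for every outcome if and only if $nh^{2d}\to0$, and we give an explicit efficient fit. For coarser meshes we study Lipschitz outcome regressions and fits that are efficient wherever the standard fit is. Under the customary condition $nh^{2d}\to\infty$, all these fits give asymptotically equivalent estimators. At the boundary we obtain a sharp lower bound, in which the standard excess error is soft-thresholded at an explicit level.

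**Key words:** Average treatment effect; Covariate balance; Dimension reduction; Inverse probability weighting; Lower bound; Semiparametric efficiency.

## 1. Introduction

Inverse probability weights can be constructed before any outcome is seen, and one set of weights can serve many outcomes. The precision of the weighted estimator depends on how the propensity score is fitted. Hirano et al. (2003) showed that a series estimator in all the covariates attains the efficiency bound of Hahn (1998). Efficiency has since been obtained with calibration weights (Chan et al., 2016), with sieve versions of the covariate balancing propensity score (Imai and Ratkovic, 2014; Fan et al., 2021), and with an undersmoothed highly adaptive lasso (Ertefaie et al., 2023). In each case the weights are flexible functions of the whole covariate vector.

Liu, Ma, and Wang (2018) model the propensity score as an unknown function of a $d$-dimensional linear index and leave the outcome unmodeled. They estimate the index efficiently and estimate the link with a bandwidth $h$, for which their proof requires $nh^{2d}\to\infty$. Their weighted estimator is generally inefficient. Their Remark 2 argues that weighting can reach the bound only when the index structure is ignored, while their discussion suggests that the fitting method may matter as well as the model.

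Later work on index models reaches the bound under assumptions on the outcome. Cheng et al. (2020) add a second index from a working outcome model. Liu and Qin (2022) obtain efficiency when the outcome and the treatment depend on the same direction. These results leave open how precise weighting can be when the fitted score must remain a function of the $d$-dimensional index.

We show that the answer depends on the number of link parameters, which is of order $h^{-d}$, relative to $n^{1/2}$. For the fits and conditions specified in Section 2, there are three regimes.

1. If $nh^{2d}\to0$, a single fit is efficient for every bounded outcome. Otherwise no fit has this property.
2. If $nh^{2d}\to\infty$, a fit that is efficient wherever the standard fit is efficient gives an equivalent estimator for every Lipschitz outcome regression.
3. If $nh^{2d}$ has a finite positive limit, such a fit can remove at most an explicit amount of the standard excess error. Fits tuned to the underlying law come arbitrarily close to this amount.

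The number $n^{1/2}$ has appeared in analyses of particular weighting estimators. Wang and Zhou (2016) use more than $n^{1/2}$ subclasses to remove coarsening bias. Su et al. (2023) show that logistic maximum likelihood weights develop a non-negligible bias beyond $n^{1/2}$ parameters, and they correct it. Their corrected estimator retains the classical excess variance, which is a squared distance to the score space of the model (Robins et al., 1994). Our construction removes error that is orthogonal to this space, and our lower bounds cover all fitting methods in the stated class.

Section 2 defines the class of fits and presents the efficient one. Section 3 states the results, Section 4 evaluates the bound in an example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Efficient Weighting within the Dimension Reduction Model

### 2.1. *Notation and Setup*

We observe independent copies $(X_i,T_i,Y_i)$, $i=1,\dots,n$, with $X\in\mathbb R^p$, a binary treatment $T$, and $Y=Y^*(T)$. By an *outcome* we mean a pair of bounded potential outcomes $\{Y^*(0),Y^*(1)\}$ that is independent of $T$ given $X$. Its regression functions are $\mu_0(X)$ and $\mu_1(X)$, and the target is $\tau=E\{\mu_1(X)-\mu_0(X)\}$.

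The propensity score satisfies
$$\pi(X)=\mathrm{pr}(T=1\mid X)=H(Z),\qquad Z=\beta^{\rm T}X,\qquad \beta=(I_d,\beta_l^{\rm T})^{\rm T},\tag{2.1}$$
where $1\le d<p$ are fixed. Let $U$ contain the last $p-d$ coordinates of $X$, so that $X$ can be identified with $(Z,U)$. Put
$$\varepsilon=T-\pi,\qquad \omega=\pi(1-\pi),\qquad \alpha=\varepsilon/\omega,\qquad S=\omega^{-1}\nabla H(Z)\otimes\{U-E(U\mid Z)\}.$$
The efficient score for $\beta_l$ derived by Liu et al. (2018) is $\varepsilon S$. We assume the following.

**(C1)** $U$ is bounded, and $(Z,U)$ has a density $f(z,u)$ with respect to the product of Lebesgue measure and a finite measure $\nu$. The $z$-derivatives of $f$ of orders $0,\dots,d+1$ are continuous on $\mathbb R^d$ and uniformly bounded. The set $\mathcal O=\{z:f_Z(z)>0\}$ is bounded and convex, where $f_Z$ is the density of $Z$.

**(C2)** $H$ has $d+1$ bounded continuous derivatives, and $2\kappa\le H\le1-2\kappa$ for a known $\kappa>0$.

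**(C3)** $V=E(\omega SS^{\rm T})$ is nonsingular.

Condition (C1) allows discrete components in $U$. Given fitted scores $\hat\pi_i$, the weighted estimator is
$$\hat\tau=\frac1n\sum_{i=1}^n\hat\alpha_iY_i,\qquad \hat\alpha_i=\frac{T_i}{\hat\pi_i}-\frac{1-T_i}{1-\hat\pi_i}.\tag{2.2}$$
We call the fit *efficient* for an outcome if $n^{1/2}(\hat\tau-\tau)=W_n+o_p(1)$, where
$$W_n=n^{-1/2}\sum_{i=1}^n\big[\alpha_i\{Y_i-\mu_{T_i}(X_i)\}+\mu_1(X_i)-\mu_0(X_i)-\tau\big].$$
The variance $\sigma^2_{\rm eff}$ of $W_n$ is Hahn's bound.

### 2.2. *Dimension-Reduced Fits*

Fix a degree $r\ge d$ and put $q=\binom{r+d}{d}$. For a deterministic sequence $h=h_n$, the lattice $h\mathbb Z^d$ divides $\mathbb R^d$ into cubes, which we call *cells*. Write $k=h^{-d}$. Let $\mathcal S_h$ consist of the functions that are polynomials of degree at most $r$ on each cell.

A *fit of mesh $h$* is a collection of numbers $\hat\pi_i\in[\kappa,1-\kappa]$, computed from $(X_i,T_i)_{i\le n}$, such that
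$$\hat\pi_i=\hat H(\hat\beta^{\rm T}X_i)+R_i,\qquad \hat H\in\mathcal S_h,\qquad \sum_{i=1}^n(|R_i|+R_i^2)=o_p(n^{1/2}).\tag{2.3}$$
Here $\hat\beta$ is normalized as in (2.1), is rounded to multiples of $n^{-2}$, and satisfies
$$\theta_n:=n^{1/2}\,\mathrm{vec}(\hat\beta_l-\beta_l)=O_p(1).$$
The method of choosing $\hat H$ and $\hat\beta$ is otherwise arbitrary. In the lower bounds it may even use knowledge of the true law.

**Remark 1.** The remainder $R_i$ allows for truncation and for other smoothers. Suppose a link estimate with values in $[\kappa,1-\kappa]$ has $j$th derivatives that are uniformly $O_p(n^{j\gamma})$ for every $j$, where $\gamma<1/(2d)$. This is the usual scaling for a smooth kernel with bandwidth $n^{-\gamma}$. Taylor expansion gives (2.3) for large $r$, with $h=n^{-\gamma'}$ and $\gamma<\gamma'<1/(2d)$. Combined with a root-$n$ consistent index, such an estimate is therefore a fit with $nh^{2d}\to\infty$.

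### 2.3. *An Efficient Fit*

We identify a function of one observation with the vector of its $n$ sample values. Let $h_0$ be an integer multiple of $h$ of order $n^{-1/(2d+1)}$. Given an index matrix $b$, let $\mathbf P$ and $\mathbf Q$ be the least squares projections onto the sample values of $G(b^{\rm T}X)$ for $G\in\mathcal S_h$ and $G\in\mathcal S_{h_0}$, respectively. Then $\mathbf D=\mathbf P-\mathbf Q$ is also a projection. Write $[x]_\kappa$ for the truncation of $x$ to $[\kappa,1-\kappa]$.

Take a smooth, compactly supported $\chi\ge0$ on $\mathbb R^d$ whose integer translates sum to one. Let $\phi_1,\phi_2,\dots$ enumerate the functions
$$\chi(2^jz-m)\cos(w^{\rm T}u),\quad \chi(2^jz-m)\sin(w^{\rm T}u)\qquad(j\ge0,\ m\in\mathbb Z^d,\ w\in\mathbb Q^{p-d}).$$
Rescale each so that its $z$-derivatives of orders $0,\dots,d+1$ are bounded by one.

**Algorithm 1.** *Efficient weighting by a dimension-reduced score*

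**Input:** The data, a root-$n$ consistent estimator of $\beta$ based on $(X_i,T_i)_{i\le n}$, and a mesh with $n^{1/2}<k\le n^{2/3}$.

1. Round the estimate of $\beta_l$ to multiples of $n^{-2}\lceil n^{3/2}\rceil$. Form $\mathbf P$, $\mathbf Q$ and $\mathbf D$ from the resulting $\hat\beta$.
2. Put $L=\lceil\log(k/n^{1/2})\rceil$. For $l\le L$, retain $\phi_l$ if every cell meeting its $z$-support contains at least $n/(kL)$ of the points $\hat\beta^{\rm T}X_i$.
3. Let $\Phi$ be the matrix with entries $\phi_l(\hat\beta^{\rm T}X_i,U_i)$ for the retained $l$. Compute
$$\tilde\pi=\mathbf QT+\mathbf D\Phi\{\Phi^{\rm T}\mathbf D\Phi+(k/L)I\}^{-1}\Phi^{\rm T}(I-\mathbf Q)T.\tag{2.4}$$
4. Set $\hat\pi_i=[\tilde\pi_i]_\kappa$ and **return** (2.2).

All the covariates enter the choice of link. However, $\tilde\pi$ lies in the range of $\mathbf P$, so the fitted score is a function of $\hat\beta^{\rm T}x$ alone.

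**Remark 2.** For any function $g$ of the covariates,
$$g^{\rm T}(T-\tilde\pi)=(g-\Phi\hat\gamma)^{\rm T}(I-\mathbf Q)T,\qquad \hat\gamma=\{\Phi^{\rm T}\mathbf D\Phi+(k/L)I\}^{-1}\Phi^{\rm T}\mathbf Dg.\tag{2.5}$$
Here $\hat\gamma$ is a ridge two-stage least squares coefficient. Its instruments are the fine-scale functions of the index, which are essentially unrelated to $\Phi$ in the population. Many irrelevant instruments are known to pull two-stage least squares toward ordinary least squares (Bekker, 1994). We use this effect to make $\Phi\hat\gamma$ approximate $g$ given the index. The correction in (2.4) has mean square of roughly order $1/k$, which is negligible when $k/n^{1/2}\to\infty$.

## 3. Asymptotic Properties

We describe an outcome by the two functions
$$g=\frac{\mu_1}{\pi}+\frac{\mu_0}{1-\pi},\qquad \psi=\frac{(1-\pi)\mu_1}{\pi}-\frac{\pi\mu_0}{1-\pi}.\tag{3.1}$$
Every bounded pair $(g,\psi)$ arises in this way, from $\mu_1=\pi^2g+\pi\psi$ and $\mu_0=(1-\pi)^2g-(1-\pi)\psi$. Define
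$$g_\perp=g-E(g\mid Z)-S^{\rm T}V^{-1}E(\omega Sg),\qquad s(z)=\{\omega(z)E(g_\perp^2\mid Z=z)\}^{1/2},$$
and let $N_n=n^{-1/2}\sum_i\varepsilon_ig_\perp(X_i)$. The pair $(W_n,N_n)$ converges in distribution to independent centered normal variables $(W,N)$. The variance of $N$ is $\Delta^2=\int s^2f_Z$.

Let $\mathcal L$ be the class of bounded measurable functions $g$ for which, for some $C$,
$$f_Z(z)^{1/2}\,|g(z,u)-g(z',u)|\le C|z-z'|\quad\text{for all }z,z',u.\tag{3.2}$$
An outcome is *smooth* if $\mu_0,\mu_1\in\mathcal L$, or equivalently $g,\psi\in\mathcal L$. Outcomes with Lipschitz regression functions are smooth. We first record the behavior of the standard fit.

**Lemma 1.** *Assume (C1)–(C3), and let $\hat\beta$ be efficient, meaning $\theta_n=V^{-1}n^{-1/2}\sum_i\varepsilon_iS_i+o_p(1)$. For every smooth outcome, the least squares fit $[\mathbf QT]_\kappa$ gives*
$$n^{1/2}(\hat\tau-\tau)=W_n+N_n+o_p(1).$$

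The variance $\sigma_{\rm eff}^2+\Delta^2$ is what the projection formula of Robins et al. (1994) predicts. We prove it directly because the expression printed in Theorem 1 of Liu et al. (2018) is different. The leading term there simplifies to $\mathrm{var}\{Y^*(1)-Y^*(0)\}$, which can be smaller than Hahn's bound.

Our first result determines when the excess error $N_n$ can be removed for all outcomes at once.

**Theorem 1.** *Assume (C1)–(C3).*

*(a) Let $nh^{2d}\to0$, and suppose a root-$n$ consistent estimator of $\beta$ based on $(X_i,T_i)_{i\le n}$ is given. Run Algorithm 1 with the smallest integer multiple of $h$ for which $k\le n^{2/3}$. The result is a fit of mesh $h$ that is efficient for every outcome.*

*(b) Let $\limsup nh^{2d}>0$. Every fit of mesh $h$ fails to be efficient for some fixed outcome with $Y^*(0)=0$.*

Part (a) needs no smoothness of $\mu_0$ or $\mu_1$. Part (b) involves only the treated arm, so it also applies when the two arms use separate fits. It also covers normalization of the weights by a factor that tends to one in probability.

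We next quantify the improvement available with a coarser mesh. Call a fit *index-efficient* if it is efficient for every smooth outcome with $g_\perp=0$. By Lemma 1, these are exactly the smooth outcomes for which the standard fit is efficient.

**Theorem 2.** *Assume (C1)–(C3) and $(nh^{2d})^{-1/2}\to c\in[0,\infty)$. For a smooth outcome, put*
$$t=\frac{cq}{2}\int_{\mathcal O}s(z)\,dz.$$
*Every index-efficient fit of mesh $h$ satisfies*
$$\big|n^{1/2}(\hat\tau-\tau)-W_n-N_n\big|\le t+o_p(1).\tag{3.3}$$
*Consequently,*
$$\liminf_{n\to\infty}E\{n^{1/2}(\hat\tau-\tau)-W_n\}^2\ge E(|N|-t)_+^2.$$
*If $\mu_1-\mu_0$ is constant, then also*
$$\liminf_{n\to\infty}nE(\hat\tau-\tau)^2\ge\sigma^2_{\rm eff}+E(|N|-t)_+^2.$$

The constant $t$ in (3.3) cannot be decreased.

**Theorem 3.** *In the setting of Theorem 2, let $c>0$ and $0\le t'<t$. There is an index-efficient fit of mesh $h$, depending on $g$ and on the law of $(X,T)$, for which*
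$$n^{1/2}(\hat\tau-\tau)=W_n+\mathrm{sign}(N_n)(|N_n|-t')_++o_p(1).$$

**Remark 3.** The bandwidth condition of Liu et al. (2018) corresponds to $c=0$. In that case (3.3) gives every index-efficient fit the asymptotic variance $\sigma^2_{\rm eff}+\Delta^2$ for every smooth outcome. A different likelihood, penalty or balancing criterion cannot lower it without losing efficiency for an outcome on which the standard fit is efficient. The loss described in their Remark 2 is therefore unavoidable, in this sense, in their smoothing regime. Theorem 1(a) shows that the index form of the fitted score does not itself force the loss.

## 4. An Example

Let $p=2$ and $d=1$. Let $Z$ have a smooth density that is positive exactly on a bounded interval, and let $H$ satisfy (C2) and be nonconstant there. Take $U$ uniform on $[-1,1]$ and independent of $Z$. Conditions (C1)–(C3) then hold. Suppose that
$$\mu_0(X)=\omega(Z)^{1/2}(U^2-1/3),\qquad \mu_1(X)=\mu_0(X)+\tau.$$
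Since $S$ is proportional to $U$, we have $g_\perp=\omega^{-1/2}(U^2-1/3)$ and $s^2\equiv\Delta^2=4/45$.

The number of link parameters on the support is $M_n\sim q|\mathcal O|/h$, so $t/\Delta=x$, where $x=\lim M_n/(2n^{1/2})$. The fraction of the standard excess variance that must remain is
$$\frac{E(|N|-t)_+^2}{\Delta^2}=\sqrt{\frac2\pi}\int_x^\infty(y-x)^2e^{-y^2/2}\,dy,$$
where $\pi$ denotes the numerical constant. Table 1 evaluates this expression.

**Table 1.** *Asymptotic lower bound for index-efficient fits in the example*

| $\lim M_n/n^{1/2}$ | 0 | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| Fraction of $\Delta^2$ remaining | 1 | 0.66 | 0.42 | 0.15 | 0.05 | 0.01 |

## 5. Conclusion and Discussions

Within the class (2.3), the number of link parameters determines whether weighting by a dimension-reduced score can be efficient. The transition occurs at $n^{1/2}$ parameters for every fixed $p$ and $d$. Thus $nh^{2d}\to\infty$, which is usually imposed to control a remainder term, also prevents full efficiency.

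The results concern a fixed law, and Theorem 1(a) does not assert uniformity over outcomes. The dictionary in Algorithm 1 grows slowly, and we make no claim about its finite-sample performance relative to augmented estimators. The fits in Theorem 3 use the unknown law and serve only to establish sharpness. Finally, the constant in Theorem 2 is derived for the estimator (2.2), with one score for both arms. We have not determined its counterpart for normalized weights.

## Appendix

### A.1. *Preliminary Results*

Write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$. For $b$ normalized as in (2.1), let $Z_b=b^{\rm T}X=Z+(b_l-\beta_l)^{\rm T}U$, with density $f_b$. Put $\bar g(z)=E(g\mid Z=z)$, with $\bar g=0$ off $\mathcal O$. The class $\mathcal L$ is closed under sums, products and composition with Lipschitz functions.

**Lemma 2.** *If $g\in\mathcal L$, then $\bar g\in\mathcal L$, and for $|b-\beta|\le1$,*
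$$E\{g(Z_b,U)-g(Z,U)\}^2+E\{E(g\mid Z_b)-\bar g(Z)\}^2\le C|b-\beta|^2.$$
*On compact subsets of $\mathcal O$, $E(g\mid Z_b=z)=\bar g(z)+O(|b-\beta|)$ uniformly. The constants depend on $g$ only through its bound and its constant in (3.2).*

*Proof.* A nonnegative function with bounded second derivatives has a Lipschitz square root. Hence the functions $a_{b,z}(u)=f\{z-(b_l-\beta_l)^{\rm T}u,u\}^{1/2}$ satisfy
$$\|a_{b,z}-a_{\beta,z'}\|_{L^2(\nu)}\le C(|b-\beta|+|z-z'|),\qquad \|a_{b,z}\|_{L^2(\nu)}^2=f_b(z).$$
Normalizing them shows that the laws of $U$ given $Z_b=z$ and given $Z=z'$ are within total variation distance $C(|b-\beta|+|z-z'|)f_b(z)^{-1/2}$. If $f_Z(z')=0$, this bound is at least one, so the convention off $\mathcal O$ does not matter.

Taking $b=\beta$ and using (3.2) gives $\bar g\in\mathcal L$. Taking $z'=z$ gives
$$|E\{g(Z_b,U)\mid Z_b=z\}-\bar g(z)|\le C|b-\beta|f_b(z)^{-1/2}.$$
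The remaining claims follow by applying (3.2) to $g$ and $\bar g$, because $E\{1/f_b(Z_b)\}=|\{f_b>0\}|$ is bounded. ∎

In particular, $g_\perp$, $s^2$ and the components of $S$ belong to $\mathcal L$ when $g$ does.

*An exact expansion.* For an outcome $(g,\psi)$, put
$$\xi=g+\psi\alpha=\frac{T\mu_1}{\pi^2}+\frac{(1-T)\mu_0}{(1-\pi)^2}.$$
Call $\xi$ *centered* if $g,\psi\in\mathcal L$ and $\bar g=0$. Define
$$A_i(x)=\frac{T_i}{[\pi_i+x]_\kappa}-\frac{1-T_i}{1-[\pi_i+x]_\kappa},\qquad \Psi_\xi(e)=\sum_i\xi_iA_i(e_i)e_i^2.$$
Let $e=\hat\pi-\pi$. The identity $1/\hat\pi=1/\pi-e/\pi^2+e^2/(\pi^2\hat\pi)$ and its counterpart for $1-\hat\pi$ give
$$\begin{aligned}B_n(g,\psi)&:=n^{-1/2}\sum_i\{\hat\alpha_i\mu_{T_i}(X_i)-\mu_1(X_i)+\mu_0(X_i)\}\\&\phantom{:}=n^{-1/2}\{\varepsilon^{\rm T}g-\xi^{\rm T}e+\Psi_\xi(e)\}.\end{aligned}\tag{A.1}$$
The quantity $B_n$ is linear in $(g,\psi)$. For an outcome without noise, efficiency means $B_n=o_p(1)$. For any outcome, conditioning on all covariates and treatments shows that
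$$n^{1/2}(\hat\tau-\tau)=W_n+B_n+o_p(1)\quad\text{if }\|e\|^2=o_p(n).\tag{A.2}$$
The derivative of $x^2A_i(x)$ is bounded by $C|x|$ almost everywhere, so
$$|\Psi_\xi(e)-\Psi_\xi(v)|\le C\|e-v\|(\|e\|+\|v\|).\tag{A.3}$$

Choose $H_h\in\mathcal S_h$ within $Ch^{d+1}$ of $H$. Then $e=v+\delta+R$, where
$$v=(\hat H-H_h)(Z_{\hat\beta}),\qquad \delta=H_h(Z_{\hat\beta})-H(Z).$$
Every mesh used below, including $h_0$, has $h^{d+1}=o(n^{-1/2})$. Taylor expansion therefore gives $n^{1/2}\delta_i=\{\nabla H(Z_i)\otimes U_i\}^{\rm T}\theta_n+o_p(1)$, uniformly in $i$. For centered $\xi$,
$$\|\delta\|=O_p(1),\qquad n^{-1/2}\xi^{\rm T}\delta=E(\omega gS)^{\rm T}\theta_n+o_p(1).\tag{A.4}$$

*Estimates within cells.* Write $\mathbf P=\sum_j\mathbf P_j$, where $\mathbf P_j$ is the block for cell $j$. Let $z_j$ be the center of that cell, and let $|G|_j$ be the supremum of $|G|$ on it. Given a compact convex $K\subset\mathcal O$, call a cell *inner* if it meets $K$ and *outer* otherwise. As $b\to\beta$ and $h\to0$, at most $\{|\mathcal O\setminus K|+o(1)\}k$ outer cells contain data.

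**Lemma 3.** *Let $k\ge n^{1/2}/\log n$ and $k/n^{1/2}\to c<\infty$. With probability tending to one, the following statements hold simultaneously for all $b$ on the $n^{-2}$ grid with $|b-\beta|\le n^{-1/2}\log n$. They also hold simultaneously for polynomially many choices of the functions involved, provided their bounds and constants in (3.2) are common.*

*(a) For every inner cell and every polynomial $G$ of degree at most $r$,*
$$\sum_{i\in j}G(Z_{b,i})^2\asymp(n/k)|G|_j^2.$$
*The sum may be restricted to treated units in the concentric cube of side $h/2$. This part holds whenever $k\to\infty$ and $k\le n^{2/3}$.*

*(b) For centered $\xi$, we have $\max_j\|\mathbf P_j\xi\|\le\log^2n$, $\|\mathbf P\xi\|^2=O(n^{1/2})$ and $\|\mathbf Q\xi\|^2=o(n^{1/2})$. If $\xi'$ is also centered and $\lambda$ is a fixed continuous function on $\mathcal O$, then*
$$n^{-1/2}\sum_{j\ \rm inner}\lambda(z_j)\,\xi^{\rm T}\mathbf P_j\xi'=cq\int_K\lambda(z)E(\xi\xi'\mid Z=z)\,dz+o(1),$$
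$$n^{-1/2}\sum_{j\ \rm outer}\|\mathbf P_j\xi\|^2\le cq\|\xi\|_\infty^2|\mathcal O\setminus K|+o(1).$$

*(c) If $m\in\mathcal L$ depends only on $z$ and $\xi$ is centered, then $\|(I-\mathbf Q)m\|$, $m^{\rm T}(I-\mathbf Q)\varepsilon$ and $m^{\rm T}\mathbf D\xi$ are $o(n^{1/2})$.*

*(d) Let $\xi=g+\psi\alpha$ with $g,\psi\in\mathcal L$. Uniformly over inner cells and polynomials $G$ of degree at most $r$ with $|G|_j\le\log n$,*
$$\sum_{i\in j}\xi_iA_i(v_i)v_i^2=\sum_{i\in j}v_i^2\left[\frac{\bar\psi(z_j)+\{H(z_j)-w_i\}\bar g(z_j)}{w_i(1-w_i)}+o(1)\right],$$
*where $v_i=G(Z_{b,i})$ and $w_i=[H(z_j)+v_i]_\kappa$.*

*Proof.* Fix $b$ and the functions. Each bound below fails with probability smaller than any negative power of $n$, so a union bound gives the simultaneous statements.

(a) Near $K$, the densities of $Z_b$ in the whole population and among the treated are bounded above and away from zero. Expected cell counts are of order $n/k\ge n^{1/3}$. Apply Bernstein's inequality to the Gram matrix of the monomials in $(Z_b-z_j)/h$, and use equivalence of norms on polynomials.

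(b) Put $\xi^\circ=\xi-E(\xi\mid Z_b)$. Lemma 2 and Bernstein's inequality give $\|\xi-\xi^\circ\|^2\le\log^3n$. Given all $Z_{b,i}$, the coordinates of $\xi^\circ$ are independent, bounded and of mean zero. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability that $\xi^{\circ\rm T}M\xi^\circ$ deviates from its mean by more than $x$ by
$$2\exp\{-C^{-1}\min(x^2/\|M\|_F^2,\ x/\|M\|_{\rm op})\}.$$
For a matrix of bounded operator norm and rank $\varrho$, take $x=\varrho^{1/2}\log n+\log^2n$. The conditional mean is $\sum_iM_{ii}\mathrm{var}(\xi_i\mid Z_{b,i})$.

Each block has rank at most $q$, with equality for inner cells by (a). Also $\mathbf P$ has rank $O(k)$, and $\mathbf Q$ has rank $O(h_0^{-d})=o(n^{1/2})$. This proves the norm bounds and the bound for outer cells. On inner cells the conditional variances converge uniformly by Lemma 2. A Riemann sum and polarization give the remaining formula.

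(c) Compare $m(Z)$ with the value of $m$ at the center of the coarse cell containing $Z_b$. By (3.2), the mean squared difference is $O(h_0^2)$. Bernstein's inequality and Lemma 2 give
$$\|(I-\mathbf Q)m\|^2\le Cnh_0^2,\qquad \|m(Z)-m(Z_b)\|^2\le\log^3n.$$
Hoeffding's inequality given the covariates now bounds $m^{\rm T}(I-\mathbf Q)\varepsilon$. In $m^{\rm T}\mathbf D\xi$, replacing $m(Z)$ by $m(Z_b)$ costs $O(n^{1/4}\log^{3/2}n)$, by (b). Replacing $\xi$ by $\xi^\circ$ then costs $O(n^{1/2}h_0\log^{3/2}n)$. What remains is $O(n^{1/2}h_0\log n)$, by Hoeffding's inequality given all $Z_{b,i}$.

(d) For fixed $x$ and $w=[H(z)+x]_\kappa$, direct calculation gives
$$E\{\xi A(x)\mid Z=z\}=\frac{\bar\psi(z)+\{H(z)-w\}\bar g(z)}{w(1-w)}.$$
By Lemma 2, conditioning on $Z_b=z$ instead changes this by $o(1)$ near $K$, uniformly in $x$. For $G\neq0$, divide the sum by $|G|_j^2$. The pairs $(G/|G|_j,G)$ have an $n^{-1}$-net of polynomial size, and $A_i$ is bounded and Lipschitz. Conditional Hoeffding bounds on this net give a uniform deviation of $O\{(n/k)^{1/2}\log n\}=o(n/k)$. Now use (a). ∎

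### A.2. *Proof of Theorem 1(a)*

We use Le Cam's discretization argument (van der Vaart, 1998, Section 5.7). With probability arbitrarily close to one, the rounded estimator lies in a deterministic set of bounded size. It therefore suffices to treat a deterministic sequence $b=\beta+O(n^{-1/2})$. Write $\tilde O(x)$ for $O_p(L^Cx)$ with some fixed $C$. Note that $L\to\infty$ and $\tilde O(n^{1/2}/k)=o_p(1)$.

*Step 1: the retained functions.* By Bernstein's inequality, the cell counts satisfy $n_j=(n/k)\{f_b(z_j)+o_p(1/\log n)\}$ uniformly. Hence, with probability tending to one, $f_b\ge1/(2L)$ on the support of every retained $\phi_l$. Any fixed $\phi_l$ supported in $\mathcal O$ is also retained with probability tending to one.

For retained $l$, let $m_l(z)=E\{\phi_l(Z_b,U)\mid Z_b=z\}$. By (C1), its derivatives through order $d+1$ are $O(L^{d+2})$. Thus
$$\|(I-\mathbf Q)m_l\|\le CL^{d+2}n^{1/2}h_0^{d+1}=\tilde O(n^{-1/(4d+2)}).\tag{A.5}$$

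*Step 2: the limit of the instrumental regression.* Fix bounded $g$ and $\psi$. A superscript $\circ$ denotes centering given $Z_b$. If $w$ is $g$ or a retained dictionary function, then, uniformly over the retained functions,
$$\phi_l^{\rm T}\mathbf Dw=\sum_i\mathbf P_{ii}\phi_{l,i}^\circ w_i^\circ+\tilde O(n^{1/2}).\tag{A.6}$$
To see this, first bound $m_l^{\rm T}\mathbf Dw$ by (A.5). Given all $Z_{b,i}$, both $\phi_l^{\circ\rm T}\mathbf DE(w\mid Z_b)$ and $\sum_{i\ne i'}\mathbf D_{ii'}\phi^\circ_{l,i}w^\circ_{i'}$ have second moments $O(n)$. Finally, replacing $\mathbf D_{ii}$ by $\mathbf P_{ii}$ costs $O(\mathrm{tr}\,\mathbf Q)=o(n^{1/2})$.

Consider the ridge criterion
$$F(\gamma)=k^{-1}\sum_i\mathbf P_{ii}(g^\circ-\Phi^\circ\gamma)_i^2+|\gamma|^2/L.$$
Since $\mathrm{tr}\,\mathbf P=O(k)$, its Hessian has eigenvalues between $2/L$ and $CL$. By (A.6), the vector $\hat\gamma$ in (2.5) is within $\tilde O(n^{1/2}/k)$ of its minimizer. Hence $F(\hat\gamma)=\min F+o_p(1)$.

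Fix $\eta>0$ and choose $K$ with $|\mathcal O\setminus K|\le\eta$. Lemma 3(a) gives $\mathbf P_{ii}\le C_Kk/n$ on inner cells. The outer cells have total trace at most $q\{\eta+o(1)\}k$.

There is a fixed finite combination $g^*$ of dictionary functions supported in $\mathcal O$ such that
$$\|g^*\|_\infty\le\|g\|_\infty+1,\qquad E(g-g^*)^2\le\eta/(1+C_K),$$
where the supremum is over the range of $U$. To construct it, approximate $g$ in mean square by a continuous function with compact $z$-support in $\mathcal O$. Then approximate that function uniformly, using the partition of unity and the Stone–Weierstrass theorem.

On the high-probability event above, the value of $F$ at the coefficients of $g^*$ has expectation at most $C\eta+o(1)$, with $C$ independent of $\eta$. Therefore $F(\hat\gamma)=o_p(1)$.

*Step 3: balance.* Constants belong to the polynomial space of each cell, so $\mathbf P_{ii}\ge1/n_j\ge k/(Cn)$. Step 2 gives $\|g^\circ-\Phi^\circ\hat\gamma\|^2=o_p(n)$ and $|\hat\gamma|^2=o_p(L)$. Comparison with $g^*$ and (A.5) also give $\|(I-\mathbf Q)E(g\mid Z_b)\|^2=o_p(n)$. Consequently
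$$u=(I-\mathbf Q)(g-\Phi\hat\gamma)\quad\text{satisfies}\quad\|u\|=o_p(n^{1/2}).$$
The vector $u$ depends only on the covariates. Moreover $\|(I-\mathbf Q)\pi\|=O(1)$, by the expansion of $\delta$ at mesh $h_0$. By (2.5),
$$g^{\rm T}(T-\tilde\pi)=u^{\rm T}\varepsilon+u^{\rm T}(I-\mathbf Q)\pi=o_p(n^{1/2}).\tag{A.7}$$

*Step 4: the remaining terms.* Write
$$\tilde e=\tilde\pi-\pi=\mathbf Q\varepsilon-(I-\mathbf Q)\pi+\mathbf D\Phi a,$$
where $a$ is the coefficient vector in (2.4). Since $|\Phi^{\rm T}(I-\mathbf Q)T|=\tilde O(n^{1/2})$, we have $|a|=\tilde O(n^{1/2}/k)$. Also $\|\mathbf D\phi_l\|^2=\tilde O(k)$ by (A.6). Hence
$$\|\tilde e\|^2=O_p(h_0^{-d})+\tilde O(n/k)=o_p(n^{1/2}).$$
Given the covariates, $\psi\alpha$ has independent bounded coordinates of mean zero. Thus $|\Phi^{\rm T}\mathbf D(\psi\alpha)|=\tilde O(k^{1/2})$, and
$$(\psi\alpha)^{\rm T}\tilde e=O_p(h_0^{-d})+\tilde O\{(n/k)^{1/2}\}=o_p(n^{1/2}).$$

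Truncation changes coordinate $i$ only if $|\tilde e_i|\ge\kappa$. The change $R_i$ then satisfies $|R_i|+R_i^2\le C\tilde e_i^2$, which verifies (2.3). By (A.1) and (A.7),
$$n^{1/2}B_n=g^{\rm T}(T-\hat\pi)-(\psi\alpha)^{\rm T}e+O(\|e\|^2)=o_p(n^{1/2}).$$
Efficiency follows from (A.2). ∎

### A.3. *Proof of Theorem 1(b)*

Suppose a fit is efficient for every outcome with $Y^*(0)=0$. Subdividing the cells preserves (2.3). After passing to a subsequence and subdividing, we may therefore assume $k/n^{1/2}\to c\in(0,\infty)$.

Let $U^{(1)}$ be the first coordinate of $U$. By (C3) and Lemma 2, there is a closed ball $K\subset\mathcal O$ on which $\mathrm{var}(U^{(1)}\mid Z=z)>0$.

*Step 1: uniform tightness.* Consider the maps
$$\mu\mapsto n^{-1/2}\sum_i(T_i/\hat\pi_i-1)\mu(X_i).$$
They are continuous and linear from the Banach space of bounded Borel functions to the space of random variables with convergence in probability. By assumption, they converge to zero at each $\mu$.

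The Banach–Steinhaus theorem states that a pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous (Rudin, 1991, Theorem 2.6). These variables are therefore uniformly tight over $n$ and $\|\mu\|_\infty\le1$. Chebyshev's inequality gives the same conclusion with $\pi$ in place of $\hat\pi$. Their difference,
$$I_n(\mu)=n^{-1/2}\sum_i\frac{T_ie_i\mu(X_i)}{\pi_i\hat\pi_i},$$
is thus uniformly tight as well.

*Step 2: the size of the fitted perturbation.* We claim that
$$\mathcal E_n:=\sum_{j\ \rm inner}\|\mathbf P_jv\|^2=O_p(n^{1/2}).\tag{A.8}$$
Fix a deterministic grid sequence $b'=\beta+O(n^{-1/2})$. For inner $j$, let $\mu_{jl}$ be the $l$th monomial in $(Z_{b'}-z_j)/h$, restricted to the concentric cube of side $h/2$. Every signed sum of these functions is bounded by $q$.

For independent random signs, the Paley–Zygmund inequality gives $(\sum\pm x_l)^2\ge\frac12\sum x_l^2$ with probability at least $1/12$. Step 1 therefore implies $\sum_{j,l}I_n(\mu_{jl})^2=O_p(1)$. Let $I_n'$ be $I_n$ with $v$ in place of $e$. The same bound holds for $I'_n$, because $\sum_i|\delta_i+R_i|=O_p(n^{1/2})$.

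Let $G_j$ be the polynomial $\hat H-H_h$ on cell $j$. Suppose $|\hat\beta-b'|\le\eta h$ for a small fixed $\eta$. A unit with $Z_{b',i}$ in the smaller cube then has $Z_{\hat\beta,i}$ in cell $j$, and $v_i=G_j(Z_{b',i})+O(\eta|G_j|_j)$. Combine the $\mu_{jl}$ using the coefficients of $G_j$. Lemma 3(a) and the Cauchy–Schwarz inequality give
$$(C_K^{-1}-C\eta)\frac nk|G_j|_j^2\le Cn^{1/2}|G_j|_j\Big\{\sum_lI_n'(\mu_{jl})^2\Big\}^{1/2}.$$
For small $\eta$, it follows on this event that $\sum_j(n/k)|G_j|_j^2=O_p(k)$. Since $h\ge C^{-1}n^{-1/2}$, boundedly many choices of $b'$ cover $\hat\beta$ with probability arbitrarily close to one. Lemma 3(a) now gives (A.8).

*Step 3: too many imbalances.* For a fixed integer $m$, let
$$g_l=\chi_l(Z)\{U^{(1)}-E(U^{(1)}\mid Z)\},\qquad l=1,\dots,m.$$
Here the $\chi_l$ are Lipschitz, have disjoint compact supports in the interior of $K$, and are scaled so that $E(\omega g_l^2)=1$.

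The outcome $Y^*(1)=\pi g_l$, $Y^*(0)=0$ has $g=g_l$, $\xi_l=Tg_l/\pi$ and $\bar g=\bar\psi=0$. It vanishes on outer cells. By (A.8) and Lemma 3(a), the maximum of $|G_j|_j$ over inner cells is $O_p(1)$. Lemma 3(d) and (A.3), restricted to inner cells, give $\Psi_{\xi_l}(e)=o_p(n^{1/2})$. Efficiency therefore requires
$$\varepsilon^{\rm T}g_l=\xi_l^{\rm T}(v+\delta)+o_p(n^{1/2}).$$

With probability tending to one, the $\xi_l$ occupy disjoint sets of cells and satisfy $\|\mathbf P\xi_l\|^2\le Cn^{1/2}$ and $\|\xi_l\|^2\le Cn$. The constant does not depend on $m$, by Lemma 3(b) and $\min_Kf_Z>0$. The Cauchy–Schwarz inequality yields
$$\sum_{l=1}^m(n^{-1/2}\varepsilon^{\rm T}g_l)^2\le C(n^{-1/2}\mathcal E_n+\|\delta\|^2)+o_p(1).$$
The left side converges in distribution to $\chi^2_m$. The leading term on the right is tight and does not depend on $m$. This is a contradiction for large $m$. ∎

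### A.4. *Proof of Theorem 2*

If $c=0$, subdivide the cells so that $n^{1/2}/\log n\le k=o(n^{1/2})$. Lemma 3 then applies in all cases.

*Step 1: the size of the fitted perturbation.* The noiseless outcome with $(g,\psi)=(0,1)$ is smooth and has $g_\perp=0$. For this outcome $\xi=\alpha$ and $\Psi_\xi(e)\ge\|e\|^2$. Index-efficiency, (A.1) and (A.4) give
$$\|e\|^2\le\|\mathbf P\alpha\|\,\|v\|+o_p(n^{1/2}).$$
Since $\|e-v\|=o_p(n^{1/4})$ and $\|\mathbf P\alpha\|=O_p(n^{1/4})$, both $\|e\|^2$ and $\|v\|^2$ are $O_p(n^{1/2})$. In particular, (A.2) holds.

*Step 2: an auxiliary outcome.* By linearity and index-efficiency, for either sign and any $\psi^*\in\mathcal L$,
$$\pm B_n(g,\psi)=B_n(\pm g_\perp,\psi^*)+o_p(1).$$
Put $\xi=\pm g_\perp+\psi^*\alpha$. Because $E(\omega g_\perp S)=0$, equations (A.1), (A.3) and (A.4) give
$$\pm B_n(g,\psi)=\pm N_n-n^{-1/2}\sum_j\Gamma_j+o_p(1),\qquad \Gamma_j=\sum_{i\in j}\{\xi_iv_i-\xi_iA_i(v_i)v_i^2\}.\tag{A.9}$$
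We choose $\psi^*$ to make the quadratic term limit the linear term as tightly as possible.

Fix $\eta\in(0,1)$ and $K$ with $|\mathcal O\setminus K|\le\eta$. Let $\chi_*$ be Lipschitz, take values in $[0,1]$, and be supported in the interior of $K$. Require that it equal one on $K$ outside a set of measure $\eta$. Set
$$\psi^*=\chi_*(s^2+\eta^2)^{1/2}+(1-\chi_*)M,\qquad M=\|g_\perp\|_\infty+1.$$
Then $\psi^*\in\mathcal L$ and $\max(s,\eta)\le\psi^*\le M$. With $C$ independent of $\eta$,
$$\int_K(s^2/\psi^*+\psi^*)\,dz\le2\int_{\mathcal O}s\,dz+C\eta.\tag{A.10}$$

*Step 3: a bound for each cell.* The following statements hold with probability tending to one.

On outer cells, $\psi^*(Z_i)=M$, so $\xi_iA_i(v_i)\ge1$. Hence $\Gamma_j\le\|\mathbf P_j\xi\|^2/4$.

On inner cells, let $G_j$ be the polynomial representing $v$. Step 1 and Lemma 3(a) give $\max_j|G_j|_j=O_p(1)$, so Lemma 3(d) applies. If $|G_j|_j>1/\log n$, then $\|\mathbf P_jv\|\ge n^{1/4}/(C_K\log n)$, and
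$$\Gamma_j\le\log^2n\,\|\mathbf P_jv\|-3\eta\|\mathbf P_jv\|^2<0.$$
On every other inner cell, uniformly,
$$\Gamma_j\le\|\mathbf P_j\xi\|\,\|\mathbf P_jv\|-\{1+o(1)\}\frac{\psi^*(z_j)}{\omega(z_j)}\|\mathbf P_jv\|^2\le\{1+o(1)\}\frac{\omega(z_j)}{4\psi^*(z_j)}\|\mathbf P_j\xi\|^2.$$

Now $E(\xi^2\mid Z=z)=(s^2+\psi^{*2})/\omega$. Lemma 3(b) and (A.10) give
$$n^{-1/2}\sum_j\Gamma_j\le\frac{cq}4\int_K(s^2/\psi^*+\psi^*)\,dz+C\eta+o_p(1)\le t+C\eta+o_p(1).$$
Use both signs in (A.9) and let $\eta\to0$. We obtain $|B_n-N_n|\le t+o_p(1)$, which together with (A.2) proves (3.3).

*Step 4: the risk bounds.* The first bound follows from (3.3) by applying Fatou's lemma for convergence in distribution. The same argument gives $\liminf EB_n^2\ge E(|N|-t)_+^2$. If $\mu_1-\mu_0$ is constant, then exactly
$$n^{1/2}(\hat\tau-\tau)=n^{-1/2}\sum_i\hat\alpha_i\{Y_i-\mu_{T_i}(X_i)\}+B_n.$$
The first term has conditional mean zero given the covariates and treatments, so the two terms are orthogonal. Its second moment tends to $\sigma^2_{\rm eff}$, by Step 1 and bounded convergence. This proves the second bound. ∎

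### A.5. *Proofs of Theorem 3 and Lemma 1*

*The construction.* For $\eta>0$, define
$$\phi=\frac{\omega g_\perp}{(s^2+\eta)^{1/2}},\qquad J(w)=\frac{cq}2\int_{\mathcal O}E(w\phi\mid Z=z)\,dz.$$
Then $J(g_\perp)=(cq/2)\int s^2(s^2+\eta)^{-1/2}\,dz$, which increases to $t$ as $\eta\downarrow0$. Fix $\eta$ so that $J(g_\perp)>t'$.

For $|a|\le1$, let $\rho_a(z)$ be the smaller root of
$$\rho(1-\rho)=\frac{a^2s^2}{4(s^2+\eta)},$$
and put $\zeta_a=a\phi/2+\rho_a\varepsilon$. The ratio $s^2/(s^2+\eta)$ is bounded away from one. Hence the $\zeta_a$ are centered, with constants that are uniform in $a$. The definition of $\rho_a$ gives
$$E(\zeta_a^2\mid Z)=\omega\rho_a.\tag{A.11}$$

Choose $a=\mathrm{sign}(N_n)\min(|N_n|,t')/J(g_\perp)$, rounded toward zero to a multiple of $1/n$. Lemma 3 applies to this random $a$, since it has only $O(n)$ possible values. Choose $\hat\beta$ on the grid so that
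$$\theta_n=V^{-1}\Big\{n^{-1/2}\sum_i\varepsilon_iS_i-aJ(S)\Big\}+o_p(1),$$
and set $\hat\pi=[\mathbf QT+\mathbf D\zeta_a]_\kappa$.

*Truncation is negligible.* Define $\delta$ at mesh $h_0$. The error before truncation is
$$\tilde e=\mathbf Q\varepsilon+\mathbf D\zeta_a+(I-\mathbf Q)\delta.$$
Lemma 3(b) and (A.4) give $\|\tilde e-\mathbf P\zeta_a\|=o_p(n^{1/4})$. By Lemma 3(a) and (b), the polynomials representing $\mathbf P\zeta_a$ tend to zero uniformly on inner cells. Truncation occurs only where $|\tilde e_i|\ge\kappa$. Therefore, with probability tending to one,
$$\sum_i(|R_i|+R_i^2)\le C\|\tilde e-\mathbf P\zeta_a\|^2+C\sum_{j\ \rm outer}\|\mathbf P_j\zeta_a\|^2.$$
Since $K$ is arbitrary, this sum is $o_p(n^{1/2})$. Thus $\hat\pi$ is a fit of mesh $h$.

*The expansion.* Let $(g',\psi')$ be any smooth outcome. Put $m=\bar g'$, $g_0=g'-m$ and $\xi_0=g_0+\psi'\alpha$, so that $\xi=m+\xi_0$ and $\xi_0$ is centered.

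Apply (A.3), Lemma 3(b) and (d), and (A.11), and then let $K$ increase to $\mathcal O$. This gives
$$n^{-1/2}\Psi_\xi(e)=cq\int_{\mathcal O}\bar\psi'\rho_a\,dz+o_p(1).$$
For the linear term, Lemma 3(c) gives $m^{\rm T}\tilde e=m^{\rm T}\varepsilon+o_p(n^{1/2})$. Lemma 3(b) gives $\xi_0^{\rm T}\tilde e=\xi_0^{\rm T}\mathbf P\zeta_a+\xi_0^{\rm T}\delta+o_p(n^{1/2})$. Also
$$E(\xi_0\zeta_a\mid Z)=\frac a2E(g_0\phi\mid Z)+\bar\psi'\rho_a.$$
Combining these facts with Lemma 3(b) and (A.4), we obtain
$$n^{-1/2}\xi^{\rm T}e=n^{-1/2}m^{\rm T}\varepsilon+aJ(g_0)+cq\int_{\mathcal O}\bar\psi'\rho_a\,dz+E(\omega g_0S)^{\rm T}\theta_n+o_p(1).$$

The two integrals cancel in (A.1). Substitute $g_0=g'_\perp+S^{\rm T}V^{-1}E(\omega Sg')$ and the chosen $\theta_n$. The result is
$$B_n(g',\psi')=n^{-1/2}\varepsilon^{\rm T}g'_\perp-aJ(g'_\perp)+o_p(1).\tag{A.12}$$
By (A.2), the fit is efficient whenever $g'_\perp=0$, so it is index-efficient. Taking $g'=g$ proves Theorem 3.

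For Lemma 1, subdivide the mesh $h_0$ so that $k/n^{1/2}\to1$, and take $a=0$. Then $\zeta_a=0$, the condition on $\theta_n$ is efficiency of $\hat\beta$, and the fit is $[\mathbf QT]_\kappa$. Equations (A.12) and (A.2) give the stated expansion. ∎
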